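# A SARD THEOREM FOR THE COMPLETELY SINGULAR VALUES OF AN ANALYTIC MAPPING FROM A SEPARABLE BANACH SPACE INTO THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The image of a Pareto optimum of a smooth mapping on an open set is a *completely singular value*: it is attained, but at no regular point. On an infinite-dimensional domain, Sard's theorem fails even for cubic polynomials. We prove that the completely singular values of a real-analytic mapping from an open subset of a separable Banach space into $\mathbb R^2$ nevertheless have measure zero. In fact, the regular points are dense in almost every fiber. The proof shows that the points outside a plane open set which can be reached from it through a polynomial cusp form a null set, in contrast with Nikodym's example for line segments. For polynomial mappings with bounded range on a convex set, we also obtain bounds independent of the number of variables. In particular, for any number $n$ of criteria, the image of a single $n$-simplex accounts for a fraction of the volume of the range that depends only on $n$ and the degree.

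**Contents**

0. Introduction
1. Completely singular values
2. Reduction to a theorem on cusps
3. Tangential collisions of polynomial curves
4. The multiplicity estimate and the theorem on cusps
5. Restriction to finite-dimensional domains
6. Examples
7. Conclusion

Appendix A. Entropy

## 0. Introduction.

DALLAS [8] proposed to locate the Pareto optima of a mapping $F$ into $\mathbb R^n$ by first finding the boundary of its range. His necessary condition is that a value on this boundary be *completely singular*, *i.e.*, have no regular preimage. For a smooth map on a finite-dimensional domain, Sard's theorem shows that this condition leaves only a null set of values to be examined. At the end of his report, Dallas asks what becomes of the theory on an infinite-dimensional domain, and whether the problem can be approximated by its restrictions to finite-dimensional subspaces.

The necessary condition itself carries over at once. The difficulty is to know that it excludes anything. KUPKA [14] found a cubic polynomial on $\ell^2$ whose singular values fill an interval. BATES [1] found $C^\infty$-maps of Banach spaces onto the plane with no regular points at all. The positive results of Yomdin (*cf.* [19]) and of LERARIO, RIZZI, AND TIBERIO [15] require exponentially good finite-dimensional approximation of the map or of the set considered. It is shown in [15] that, for ordinary singular values, such a hypothesis cannot be dropped.

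We show that for analytic maps in the bicriterial case, $n=2$, Dallas's smaller set of values behaves well without any such hypothesis. Theorem 1.1 asserts that *if $F$ is a real-analytic map from an open subset of a separable Banach space into $\mathbb R^2$, then the regular points are dense in almost every fiber of $F$*. Thus the completely singular values, and all the values at which the range is folded, form a null set. For $n>2$ we obtain the same conclusion at the points of corank at most $2$. We do not settle the case of higher corank.

The proof is geometric. Analyticity allows one to approach a value through a curved cusp of values having regular preimages, whose width is a power of the distance to the tip. The curve alone would be useless: NIKODYM [16] constructed a plane set of positive area, each point of which can be reached from the complement along a line segment (for other families of curves, *cf.* [4]). Theorem 2.1 says that this cannot happen once the curves have polynomial width.

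Theorem 2.1 rests on an estimate of Kakeya type for polynomial curves, Theorem 4.1. The closest earlier estimates are those of CÓRDOBA [6] for lines, WOLFF [18] for circles, and ZAHL [20] for polynomial curves of any degree. For curves of thickness $\delta$, the last two lose a factor $\delta^{-\epsilon}$. Our application can afford only one logarithm, after summation over all distances from the tip. The main step is a power saving for nearly tangential intersections, Proposition 3.1. Its proof uses walks along intersecting curves, as in CHRIST [5], and many small changes of scale, as in GUTH [10]. The bookkeeping is done with entropy, as in HOCHMAN AND SHMERKIN [11].

Section 1 states the main result, Section 2 reduces it to the theorem on cusps, and Sections 3 and 4 prove the latter. Section 5 takes up finite-dimensional restrictions. The examples of Section 6 show that the hypothesis and conclusion of Theorem 1.1 cannot be improved in the obvious ways. The facts about entropy that we use are listed in Appendix A.

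## 1. Completely singular values.

Throughout, $X$ is a separable real Banach space and $\mathcal U\subset X$ is open. A map is *analytic* iff it is locally the sum of a uniformly convergent series of continuous homogeneous polynomials. We write $|E|$ for Lebesgue outer measure and $\mathrm B_r(y)$ for an open euclidean ball. The following terms are those of [8].

**Definitions.** Let $F:\mathcal U\to\mathbb R^n$ be of class $C^1$, with range $\mathcal R_F$. A point $\xi$ is *regular* iff $\mathrm DF(\xi)$ is surjective, and *singular* otherwise. Denote by $\Omega_F$ the image of the set of regular points. The points of $\mathcal R_F\setminus\Omega_F$ are the *completely singular values*.

The value $F(\xi)$ is *locally covered from $\xi$* iff it is interior to the image of every neighborhood of $\xi$. Otherwise the range is *folded* there. The values at which the range is folded with respect to some preimage form the *local included boundary* $\partial^\star_{\rm loc}\mathcal R_F$.

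The inverse-function theorem, applied on a suitable $n$-plane, shows that a value is locally covered from each regular preimage, and that $\Omega_F$ is open. Hence the image of a Pareto optimum is completely singular, just as in finite dimensions.

**Theorem 1.1.** *Let $F:\mathcal U\to\mathbb R^2$ be analytic. For almost every $y\in\mathbb R^2$, the regular points lying in $F^{-1}\{y\}$ are dense in $F^{-1}\{y\}$. Consequently, the set of completely singular values and the set $\partial^\star_{\rm loc}\mathcal R_F$ both have measure zero.*

**Corollary 1.1.** *Let $F:\mathcal U\to\mathbb R^n$ be analytic, with $n\ge2$. For almost every $y\in\mathbb R^n$, each point of $F^{-1}\{y\}$ at which $F$ has rank at least $n-2$ is a limit of regular points lying in $F^{-1}\{y\}$.*

**Remarks.** (1.) The second assertion of the theorem follows from the first. Indeed, if every neighborhood of $\xi$ contains a regular preimage of $F(\xi)$, then $F(\xi)$ is locally covered from $\xi$.

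(2.) The statements are local. They therefore hold on second-countable analytic Banach manifolds, such as the unit sphere of $\ell^2$.

## 2. Reduction to a theorem on cusps.

The next notion is a pointwise form of the polynomial cusps of PAWŁUCKI AND PLEŚNIAK [17].

**Definition.** A point $y\in\mathbb R^n$ is *cusp-accessible from* an open set $\Omega$ iff there are an integer $K\geq 1$ and a $C^\infty$-curve $\gamma$ with $\gamma(0)=y$ such that $\mathrm B_{t^K}(\gamma(t))\subset\Omega$ for all sufficiently small $t>0$.

**Theorem 2.1.** *Let $\Omega\subset\mathbb R^2$ be open. The points of $\mathbb R^2\setminus\Omega$ that are cusp-accessible from $\Omega$ form a set of measure zero.*

The proof is given in Section 4. To deduce the results of Section 1, we need two lemmas.

**Lemma 2.1.** *Let $\mathcal U$ be convex, $F:\mathcal U\to\mathbb R^n$ analytic, and $\xi^0$ a regular point. Let $\xi\in\mathcal U$ and $\xi_t:=\xi+t(\xi^0-\xi)$. There is a $K$ such that, for all small $t>0$, every point of $\mathrm B_{t^K}(F(\xi_t))$ has a regular preimage within distance $t^2$ of $\xi_t$. In particular, $F(\xi)$ is cusp-accessible from $\Omega_F$.*

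*Proof.* Choose $v_1,\dots,v_n\in X$ whose images under $\mathrm DF(\xi^0)$ form a basis, and set $G_t(s):=F(\xi_t+\sum s_iv_i)$. The function $\det\mathrm DG_t(0)$ is analytic on $[0,1]$ and nonzero at $t=1$. Its modulus is therefore at least $t^k$ for small $t$, for some $k\ge2$.

The first and second derivatives of $G_t$ are bounded for small $(t,s)$. So the least singular value of $\mathrm DG_t(0)$ is at least $ct^k$, while $\mathrm DG_t(s)-\mathrm DG_t(0)=O(t^{k+1})$ on the ball $|s|\le t^{k+1}$. For small $t$, every point of this ball is regular. The contraction argument of the inverse-function theorem shows that its image contains the ball of radius $\frac c2t^{2k+1}$ about $G_t(0)$. Take $K=2k+2$. □

**Lemma 2.2.** *If $\mathcal U$ is convex and the analytic map $F:\mathcal U\to\mathbb R^2$ has no regular point, then $|\mathcal R_F|=0$.*

*Proof.* We may suppose $F$ nonconstant. Near a point of rank $1$, one component of $F$ is an analytic function of the other. By separability, the images of all rank-$1$ points lie on countably many analytic graphs. Parametrize each graph by arc length, and continue the parametrization analytically to a maximal open interval. Let $Z$ be the union of the resulting curves, together with their limits at the ends of those intervals, where these exist. Then $|Z|=0$.

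Given $\xi\in\mathcal U$, choose $v$ so that $\gamma(t):=F(\xi+tv)$ is nonconstant. Then $\gamma'\ne0$ on some interval $(0,\epsilon)$, so $\xi+tv$ has rank $1$ there. One of the graphs contains $\gamma(t)$ for uncountably many such $t$. By the identity theorem, it shares an arc with $\gamma$. By maximality, the continued curve contains all of $\gamma|(0,\epsilon)$, reparametrized by arc length. Letting $t\to0$, we get $F(\xi)\in Z$. □

*Proof of Theorem 1.1.* Let $\{\mathcal U_i\}$ be a countable base for $\mathcal U$ consisting of balls. The completely singular values of $F|\mathcal U_i$ form a null set. This follows from Lemma 2.1 and Theorem 2.1 if $\mathcal U_i$ contains a regular point, and from Lemma 2.2 otherwise. If $y$ lies in none of these null sets, every $\mathcal U_i$ that meets $F^{-1}\{y\}$ contains a regular preimage of $y$. □

*Proof of Corollary 1.1.* Near a point of rank at least $n-2$, we may permute the components and make an analytic change of variables so that $F(u,z)=(u,G(u,z))$ on a product of balls, with $u\in\mathbb R^{n-2}$. The completely singular values of this restriction form a measurable set, since they are the difference of a Souslin set and an open set. Its section over $u$ consists of the completely singular values of $G(u,\cdot)$. It is therefore null, by Theorem 1.1 and Fubini's theorem. Countably many such neighborhoods form a base for the open set where the rank is at least $n-2$, and we conclude as before. □

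## 3. Tangential collisions of polynomial curves.

Fix $d\ge1$. In this section and in Theorem 4.1, polynomials are real, in one variable, and of degree at most $d$. The constants $c$, $C$, and those in $O(\cdot)$ depend only on $d$. For $P=\sum p_it^i$, put
$$\|P\|_\tau:=\max_i|p_i|\tau^i .$$

**Definitions.** A *family* consists of a bounded Borel set $A\subset\mathbb R$ and polynomials $P_b=b+V_b$, $b\in A$, where $V_b(0)=0$ and $b\mapsto V_b$ is a Borel function taking finitely many values. A *collision* is a triple $\omega=(b,b',t)$, with $b\ne b'$ in $A$ and $t>0$, such that the polynomial $R:=P_b-P_{b'}$ vanishes at $t$.

**Proposition 3.1.** *Let a family with $|A|\le4$ be given, and let $\alpha>0$. Let $\pi$ be a measure on the collisions satisfying*
$$1\le t<2,\qquad 1\le\|R\|_1\le2,\qquad \alpha\le|R'(t)|\le2\alpha .$$
*Suppose that the images of $\pi$ under $\omega\mapsto(b,t)$ and $\omega\mapsto(b',t)$ are both dominated by Lebesgue measure. Then the total mass of $\pi$ is at most $C\alpha^c|A|$.*

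**Remark.** The model case is $R(u)\approx(u-t)^2$. Consider boxes of size $\alpha\times\alpha^2\times\alpha$ in the variables time, position, and slope. If such collisions are frequent, a count of pairs shows that they occupy at most about $\alpha^{-3}$ boxes. On the other hand, passing repeatedly from a curve to a colliding curve spreads the collisions in all three variables, at every scale. They must then occupy about $\alpha^{-4}$ boxes.

*Proof.* The mass is at most $|A|$, so we may suppose that it is positive and that $\alpha$ is small. Put
$$L:=\log(1/\alpha),\qquad T:=\lceil e^{\sqrt L}\rceil,\qquad \ell_j:=T^{-j}.$$
Let $J$ be the least integer with $\ell_J\le\alpha$. Both $J$ and $\log T$ are $O(\sqrt L)$.

*Step 1. Fixing the shape of $R$.* Write $R(u)=\sum_{m=1}^dr_m(u-t)^m$. Then $c\le\max|r_m|\le C$. If $|r_m|<\alpha$, put $c_m:=\alpha$; this does not occur for $m=1$. Otherwise, round $r_m$ toward zero to a number $c_m$ of the form $\pm\alpha(1+T^{-d})^i$, with $i\geq0$ an integer, so that
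$$|r_m-c_m|\le T^{-d}|c_m|.\tag{3.1}$$
There are $e^{O(\sqrt L)}$ possible lists $(c_m)$. Restrict $\pi$ to the list carrying the greatest mass, and write that mass as $p|A|$. It suffices to prove
$$L\le C\log(1/p)+O(\sqrt L).\tag{3.2}$$

Let $\omega=(b,b',t)$ be a random collision whose law is the normalized restriction. The pairs $(b,t)$ and $(b',t)$ have densities at most $1/(p|A|)$.

*Step 2. Labels.* Divide $[1,2)$ into equal intervals of length $\ell_j$, and let $I_j$ be the one containing $t$. For $0\le i\le d$, put
$$\varepsilon_{j,i}:=\max_{\max(i,1)\le m\le d}|c_m|\,\ell_j^{\,m-i},\qquad \varepsilon_j:=\varepsilon_{j,0}.$$
Call a polynomial $Q$ *$j$-small* iff $Q^{(i)}=O(\varepsilon_{j,i})$ on $I_j$ for every $i$. It suffices to check this at one point of $I_j$, by Taylor's formula and the inequality $\varepsilon_{j,i'}\ell_j^{\,i'-i}\le\varepsilon_{j,i}$ for $i'\ge i$. Thus $R$ is $j$-small for every $j$. Since $\varepsilon_{j+1,i}\le\varepsilon_{j,i}$, a $(j+1)$-small polynomial is also $j$-small.

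Define the *label* $Y_j$ to consist of $I_j$ and the integers $\lfloor P_b^{(i)}(a)/\varepsilon_{j,i}\rfloor$, $0\le i\le d$, where $a$ is the left endpoint of $I_j$. The label determines $P_b$ up to a $j$-small polynomial. Conversely, if $I_j$ is known and $P_b$ is known up to a $j$-small polynomial, there are $O(1)$ possibilities for $Y_j$. In particular,
$$H(Y_j\mid Y_{j+1})=O(1),\qquad H(Y_J\mid b)+H(Y_J\mid b')\le2L+O(\sqrt L).\tag{3.3}$$

*Step 3. An upper bound.* Fix the values $V,V'$ of $V_b,V_{b'}$. Then $b'=b+V(t)-V'(t)$. For fixed $b$, this function of $t$ is at most $d$-to-one, and its derivative has modulus at least $\alpha$ at our collisions. Each pair $(b,b')$ belongs to just one choice of $(V,V')$. Hence $(b,b')$ has density at most $d/(\alpha p|A|)$.

Since $h(b)$ and $h(b')$ are at most $\log|A|$, we obtain $I(b;b')\le\log\big(4d/(\alpha p)\big)$. By (A.3) and (3.3),
$$H(Y_J)\le3L+\log(1/p)+O(\sqrt L).\tag{3.4}$$

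*Step 4. The time is nearly uniform at most scales.* The density bound gives $h(t\mid b)\ge\log p$, so $H(I_j\mid b)\ge j\log T+\log p$ for every $j$. By the chain rule, the nonnegative numbers $\log T-H(I_{j+1}\mid b,I_j)$ have sum at most $\log(1/p)$. The same holds with $b'$. Therefore the numbers
$$\kappa_j:=\big\{d\log T-H(I_{j+d}\mid b,I_j)\big\}+\big\{d\log T-H(I_{j+d}\mid b',I_j)\big\},$$
in which both braces are nonnegative, satisfy
$$\sum_j\kappa_j\le2d\log(1/p).\tag{3.5}$$

*Step 5. Growth at one scale.* Call $j$ *good* iff there is a $k$ such that
$$|c_m|\ell_j^m\le T^{-d}|c_k|\ell_j^k\qquad\text{for all }m\ne k.$$
The ratio of two of these terms changes monotonically, by a factor of at least $T$ with each step in $j$. So all but $O(1)$ indices are good. We claim that, for good $j$,
$$H(Y_{j+1}\mid Y_j)\ge2\log(\varepsilon_j/\varepsilon_{j+1})-C(1+\kappa_j).\tag{3.6}$$

Fix a good $j$ and its $k$. The $k$th term is still the largest at scale $\ell_{j+1}$. Thus $\varepsilon_j/\varepsilon_{j+1}=T^k$, and $\varepsilon_{j+1,i}=|c_k|\ell_{j+1}^{\,k-i}$ for $i\le k$. Also, (3.1) holds for $m=k$, since otherwise $k\ge2$ and $|c_k|\ell_j^k\le|c_1|\ell_j$. Write $I_j=[a,a+\ell_j)$ and $t=a+\ell_js$. Then
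$$R(a+\ell_ju)=c_k\ell_j^k\big\{(u-s)^k+O(T^{-d})\big\},\tag{3.7}$$
where the error is a polynomial in $u$ with coefficients $O(T^{-d})$.

We now construct a Markov chain $\omega_0,\dots,\omega_{k+1}$. Let $\omega_0$ have the law of $\omega$. For odd $i$, draw $\omega_i$ from that law conditioned on having the same $(b,I_j)$ as $\omega_{i-1}$. For even $i$, condition instead on $(b',I_j)$. Every $\omega_i$ has the law of $\omega$, and all share the interval $I_j$. Denote their difference polynomials and rescaled times by $R_i$ and $s_i$.

Let $Q_i$ be the curve retained in passing from $\omega_{i-1}$ to $\omega_i$. Then $Q_1$ is determined by $\omega_0$, and
$$Q_{k+1}=Q_1+\sum_{i=1}^k(-1)^iR_i .\tag{3.8}$$
All the $R_i$ are $j$-small, so $\omega_0$ leaves $O(1)$ possibilities for $Y_j(\omega_{k+1})$. With $Y:=Y_{j+1}(\omega_{k+1})$, we get
$$H(Y\mid\omega_0)\le H(Y_{j+1}\mid Y_j)+O(1).\tag{3.9}$$

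Divide $[0,1)^{k+1}$ into cubes of side $T^{-d}$. Let $S$ be a uniformly random point of the cube containing $(s_1,\dots,s_{k+1})$. By the definition of $\kappa_j$, the interval of length $T^{-d}$ containing $s_i$ has entropy at least $d\log T-\kappa_j$, conditionally on $\omega_0,\dots,\omega_{i-1}$. The chain rule gives
$$h(S)\ge h(S\mid\omega_0)\ge-(k+1)\kappa_j.\tag{3.10}$$

Next we determine what $\omega_0$ and $Y$ together reveal about $S$. First, they confine $S_{k+1}$ to a known interval $[e,e+1/T)$. Second, $Q_{k+1}$ is one of the two curves of $\omega_{k+1}$, so they determine it up to a $(j+1)$-small polynomial. For $1\le m\le k$, the derivative of order $k-m$ of
$$u\mapsto (Q_{k+1}-Q_1)(a+\ell_ju)/(c_k\ell_j^k)$$
at $u=e$ is therefore known to within $O(T^{-m})$. By (3.7) and (3.8), the same is true of
$$\Phi_m(S):=\sum_{i=1}^k(-1)^i(e-S_i)^m .$$

The Jacobian of $(\Phi_1,\dots,\Phi_k)$ with respect to $(S_1,\dots,S_k)$ has modulus $k!\,W$, where $W:=\prod_{i<i'\le k}|S_i-S_{i'}|$. By Bézout's theorem, each value has at most $k!$ preimages at which $W\ne0$. The change-of-variables formula now shows that $\omega_0$ and $Y$ confine $S$ to a set $\Sigma$ with
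$$\int_\Sigma W\le C\,T^{-1-k(k+1)/2}\le C\,T^{-2k}.$$
By (A.1),
$$h(S\mid\omega_0,Y)\le-2k\log T+C+\mathbb E\log(1/W).$$
A small negative power of $W$ is integrable on the unit cube. Using that power as the weight in (A.1), together with (3.10), we find $\mathbb E\log(1/W)\le C(1+\kappa_j)$. Now (A.2) and (3.10) yield
$$H(Y\mid\omega_0)\ge2k\log T-C(1+\kappa_j).$$
With (3.9), this proves (3.6).

*Step 6. Summation.* For a bad index we use only $H(Y_{j+1}\mid Y_j)\ge0$ and $\varepsilon_j/\varepsilon_{j+1}\le T^d$. By (3.3),
$$H(Y_{j+1})-H(Y_j)\ge H(Y_{j+1}\mid Y_j)-O(1).$$
Summing over $j<J$, and using (3.5) and (3.6), we get
$$H(Y_J)\ge2\log(\varepsilon_0/\varepsilon_J)-C\log(1/p)-O(\sqrt L).$$
Here $\varepsilon_0\ge c$. Also $\varepsilon_J\le C\alpha^2$, because $|c_1|\le2\alpha$ and $\ell_J\le\alpha$. The first term on the right is thus at least $4L-C$. Comparison with (3.4) gives (3.2). □

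## 4. The multiplicity estimate and the theorem on cusps.

For a family, define the *multiplicity*
$$m(b,t):=\#\{\,b'\in A\mid P_{b'}(t)=P_b(t)\,\}.$$
It is finite, since for fixed $t$ the map $b\mapsto P_b(t)$ is a translation on each of finitely many pieces.

**Theorem 4.1.** *There are $\beta>0$ and $C$, depending only on $d$, with the following property. Let $0<\delta\le\frac12$ and $\Lambda\ge1$. Suppose that the polynomials of a family have coefficients bounded by $\Lambda$, and that $|b-b'|\ge\delta$ whenever $V_b\ne V_{b'}$. Then, for $M\ge2$,*
$$\int_0^1\big|\{\,b\in A\mid m(b,t)\ge M\,\}\big|\,\frac{dt}t\le C\,M^{-\beta}\,|A|\log\frac\Lambda\delta .\tag{4.1}$$

*Proof.* Define a measure $\pi$ on the collisions with $t<1$ by
$$\int\phi\,d\pi:=\iint_{m(b,t)\ge M}\frac1{m(b,t)}\sum_{b'}\phi(b,b',t)\,db\,\frac{dt}t ,$$
the sum being over those $b'\neq b$ that collide with $b$ at time $t$. For fixed $t$, $V_b$, and $V_{b'}$, the passage from $b$ to $b'$ is a translation preserving $m$. So $\pi$ is symmetric in $b$ and $b'$, and both of its marginals are dominated by $db\,dt/t$. Its total mass is at least half the left side of (4.1).

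In a collision $V_b\ne V_{b'}$, so $|b-b'|\ge\delta$ and $t\ge\delta/(2d\Lambda)$. The equality $R'(t)=0$ occurs for only finitely many $t$, and may be ignored. Assign to each remaining collision its *type* $(\tau,\Delta,\alpha)$, the triple of powers of $2$ with
$$\tau\le t<2\tau,\qquad\Delta\le\|R\|_\tau<2\Delta,\qquad\alpha\Delta\le\tau|R'(t)|<2\alpha\Delta .$$
There are finitely many values of $\tau$ and $O(\log(\Lambda/\delta))$ values of $\Delta$, while $\alpha\le C$. Since $|b-b'|=|V_b(t)-V_{b'}(t)|$, we also have
$$\|V_b-V_{b'}\|_\tau\ge2^{-d-1}\Delta.\tag{4.2}$$

*Step 1. Cells.* Let $p_i(b)$ be the coefficients of $P_b$. Given shifts $z_0,\dots,z_d$, let $\mathcal C(\Delta,\tau)$ be the partition of $A$ according to the integers
$$\big\lfloor(p_i(b)-z_i)\,\tau^i/(4\Delta)\big\rfloor,\qquad 0\le i\le d.$$
This is defined for every power $\tau$ of $2$, and becomes finer as $\tau$ increases. Each cell $Z$ has $\theta(Z):=|Z|/\Delta\le4$.

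Choose the shifts independently and uniformly in $[0,2^N]$, with $N$ large. For a collision of type $(\tau,\Delta,\alpha)$, the points $b$ and $b'$ share a cell of $\mathcal C(\Delta,\tau)$ with probability at least $2^{-d-1}$. We may therefore fix the shifts so that such collisions carry at least this fraction of $\pi$. Let $\pi(Z;\tau,\Delta,\alpha)$ be the mass of the collisions of the indicated type with $b,b'\in Z$.

*Step 2. The estimate in one cell.* Let $s=s(\alpha)$ be the least integer with $2^{-s}\le2^{-d-5}\min(\alpha,1)$. Given $Z\in\mathcal C(\Delta,\tau)$, let $Z_0$ be a cell of $\mathcal C(\Delta,2^s\tau)$ of greatest measure inside $Z$. Put $\rho=\rho_s(Z):=|Z\setminus Z_0|$. Within $Z_0$, the polynomials $V_b$ differ by at most $4\Delta2^{-s}$ in the norm $\|\cdot\|_\tau$. By (4.2), each of our collisions has a member outside $Z_0$.

First we count pairs, as in [6]. The change of variable from $t$ to $b'$ shows that, for collisions of our type, the image of $\pi$ under $\omega\mapsto(b,b')$ has density at most $d/(M\alpha\Delta)$. Hence
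$$\pi(Z;\tau,\Delta,\alpha)\le C\rho\,\frac{\theta(Z)}{M\alpha}.\tag{4.3}$$

Next we show that, for some $c\le1/d$,
$$\pi(Z;\tau,\Delta,\alpha)\le C\rho\,\alpha^c.\tag{4.4}$$
For the collisions with both members outside $Z_0$, apply Proposition 3.1 to the measure $\pi/\Delta$ and the polynomials $u\mapsto P_b(\tau u)/\Delta$, indexed by $b/\Delta$ with $b\in Z\setminus Z_0$.

By symmetry, it remains to treat $b\notin Z_0$, $b'\in Z_0$. Fix $b^0\in Z_0$ and put $Q_b(u):=(V_b-V_{b^0})(\tau u)/\Delta$. If $b$ takes part in such a collision at time $t$, then
$$Q_b(0)=0,\qquad\|Q_b\|_1\ge2^{-d-2},\qquad|Q_b'(t/\tau)|\le C\alpha .$$
By the elementary sublevel estimate for polynomials, the last inequality confines $t/\tau$ to a subset of $[1,2]$ of measure at most $C\alpha^{1/d}$, depending only on $b$. Integration over $b\in Z\setminus Z_0$ completes the proof of (4.4).

Take the geometric mean of (4.3) and (4.4) with weights $\beta:=c/4$ and $1-\beta$. This gives
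$$\pi(Z;\tau,\Delta,\alpha)\le C\,M^{-\beta}\alpha^{c/2}\,\rho_s(Z)\,\theta(Z)^\beta.\tag{4.5}$$

*Step 3. Summation over $\tau$.* Fix $\Delta$ and put
$$\Psi(\tau):=\sum_{Z\in\mathcal C(\Delta,\tau)}|Z|\,\theta(Z)^\beta.$$
This function is nonincreasing, and $0\le\Psi\le4|A|$. Each subcell of $Z$ in $\mathcal C(\Delta,2^s\tau)$, other than $Z_0$, has measure at most $|Z|/2$. Therefore
$$\Psi(\tau)-\Psi(2^s\tau)\ge(1-2^{-\beta})\sum_{Z\in\mathcal C(\Delta,\tau)}\rho_s(Z)\,\theta(Z)^\beta .$$
When summed over $\tau$, the left side telescopes to at most $4s|A|$. The sum of (4.5) over $Z$ and $\tau$ is thus at most $CM^{-\beta}\alpha^{c/2}s(\alpha)|A|$. The sum over $\alpha$ converges, and the sum over $\Delta$ supplies the logarithm in (4.1). □

*Proof of Theorem 2.1.* We first normalize the cusps. Let $y\notin\Omega$ be accessible by way of $\gamma$ and $K$. Then $|\gamma(t)-y|\ge t^K$ for small $t$, so some coordinate of $\gamma-y$ vanishes to a finite order $q$. After one of the eight symmetries of the coordinate axes, this is the first coordinate, and its leading coefficient is positive. A smooth change of parameter makes it exactly $t^q$. Increasing $K$, we may replace the second coordinate by a Taylor polynomial.

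It therefore suffices to show that the following set $E$ is null, for fixed $q$ and $K$. It consists of those $y\notin\Omega$ with $|y|\le K$ for which there is a polynomial $V$, with $V(0)=0$ and with degree and coefficients bounded by $K$, such that
$$\mathrm B_{t^K}\big(y+(t^q,V(t))\big)\subset\Omega\qquad\text{for}\quad0<t\le1/K .$$
The set $E$ is compact, because the inclusion of an open ball in $\Omega$ passes to limits.

Let $N(t)$ be the set of points of $\Omega$ within distance $(K^2+2)t$ of $E$. Since $E$ is compact and misses $\Omega$, we have $|N(t)|\to0$ as $t\to0$. Let $\sigma(a,t)$ be the length of the section of $N(t)$ at the abscissa $a+t^q$. Then $\int\sigma(a,t)\,da=|N(t)|$.

Fix $0<\eta\le1/(2K)$ and put $\delta:=\eta^{2K}/2$. Let $E_a$ be a nonvoid vertical section of $E$, and choose a maximal $3\delta$-separated subset $\{b_i\}$ of it. Put $A:=\bigcup[b_i-\delta,b_i+\delta]$, so that $|A|\ge|E_a|/3$. On the $i$th interval, let $V_b$ be a polynomial belonging to the point $(a,b_i)$.

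This family satisfies the hypotheses of Theorem 4.1 with $d=K$ and $\Lambda=K+1$. Moreover, $\log(\Lambda/\delta)$ is at most a constant depending on $K$ times $\log(1/\eta)$. We can thus choose $M$, *depending only on $K$*, for which the right side of (4.1) is at most $\frac12|A|\log(1/\eta)$.

For $b\in A$ and $\eta^2\le t\le\eta$, the point $(a+t^q,P_b(t))$ lies in $N(t)$, because $\delta<t^K$. Hence
$$\sigma(a,t)\ge\int_A\frac{db}{m(b,t)}\ge\frac1M\Big(|A|-\big|\{\,b\mid m(b,t)\ge M\,\}\big|\Big),$$
and so
$$\int_{\eta^2}^\eta\sigma(a,t)\,\frac{dt}t\ge\frac{|E_a|}{6M}\log\frac1\eta .$$
Integration in $a$ gives $|E|\le6M\sup_{t\le\eta}|N(t)|$. Letting $\eta\to0$, we conclude that $|E|=0$. □

## 5. Restriction to finite-dimensional domains.

Theorem 1.1 answers the question of approximation for the range of an analytic bicriterial map.

**Corollary 5.1.** *Let $F:\mathcal U\to\mathbb R^2$ be analytic, and let $X_1\subset X_2\subset\cdots$ be finite-dimensional subspaces with dense union. Then almost every value of $F$ is attained, exactly, on $\mathcal U\cap X_N$ for all large $N$.*

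*Proof.* Almost every value $y$ has a regular preimage $\xi$. Choose $v_1,v_2\in\bigcup X_N$ with independent images under $\mathrm DF(\xi)$, and $\xi_N\in X_N$ tending to $\xi$. Near $s=0$, the maps $s\mapsto F(\xi_N+s_1v_1+s_2v_2)$ converge in $C^1$ to a local diffeomorphism taking $0$ to $y$. They therefore attain $y$ for large $N$. □

For polynomial maps there are uniform statements. In the rest of this section, $B$ is a nonvoid convex subset of any real vector space, and $F$ is *polynomial of degree at most $d$*, *i.e.*, is so on each finite-dimensional subspace. The bounds obtained do not depend on the number of variables.

Given $n$ and $d$, fix $\nu$ so large that
$$\mu:=\binom{\nu+n}n>\binom{d\nu+n-1}{n-1}.$$
We shall compose $F$ with polynomials of degree at most $\nu$ on $\mathbb R^n$, which form a space of dimension $\mu$. Dimension-free questions for the image *measures* of polynomial maps are studied in [13].

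**Lemma 5.1.** *If $g_1,\dots,g_\mu$ are linearly independent polynomials of degree at most $d\nu$ on a finite-dimensional affine space, then $g=(g_1,\dots,g_\mu)$ has rank at least $n$ on a dense open set.*

*Proof.* It suffices to find one such point. Suppose that the maximal rank is $r<n$. Near a point of rank $r$, the rank theorem shows that every value of $g$ is attained on a suitable $r$-plane. The $g_j$ are then independent on that plane, contrary to the choice of $\nu$. □

**Theorem 5.1.** *For every $d$ and $\epsilon>0$ there is an integer $k$ with the following property. If $F$ is polynomial of degree at most $d$ and maps $B$ into the unit disc of $\mathbb R^2$, there is a polytope $B'\subset B$ with at most $k$ vertices such that the points within distance $1/k$ of both $F(B)$ and $\mathbb R^2\setminus F(B')$ form a set of area less than $\epsilon$.*

**Remark.** That set contains both $F(B)\setminus F(B')$ and the $1/k$-neighborhood of the boundary of $F(B)$. In particular, the whole boundary of $F(B)$, attained or not, is null.

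*Proof.* Suppose that $(F_k,B_k)$ is a counterexample for each $k$. Take all limits along a fixed nonprincipal ultrafilter. Let $E$ be the limit of the closures of the $F_k(B_k)$ in the Hausdorff metric. It consists of the points $\lim F_k(\xi_k)$ with $\xi_k\in B_k$.

Any finite list of such sequences $(\xi^i_k)$ defines a map
$$G(\lambda):=\lim F_k\Big(\sum_i\lambda_i\xi_k^i\Big)$$
on a standard simplex. It is a polynomial, and the limit holds in $C^1$, since the degrees and values are bounded. Let $\Omega\subset E$ be the open set of values taken by these maps at regular points interior to their simplices.

We claim that $|E\setminus\Omega|=0$. This is clear if $E$ lies on an algebraic curve. Otherwise, choose $\mu$ points of $E$ lying on no curve of degree at most $\nu$. For any list containing sequences that represent these points, the monomials of degree at most $\nu$ in the components of $G$ are independent. By Lemma 5.1, $G$ has an interior regular point. Any $y\in E$ can be made the image of a vertex by lengthening the list. Apply Lemma 2.1 to $G$ at that vertex. The preimages it provides are interior to the simplex for small $t$, so $y$ is cusp-accessible from $\Omega$. The claim follows from Theorem 2.1.

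Choose a compact $\Omega'\subset\Omega$ and a neighborhood $E'$ of $E$ with $|E'\setminus\Omega'|<\epsilon$. Finitely many of the maps $G$ suffice to cover $\Omega'$ from interior regular points. Let $B_k'$ be the convex hull of the corresponding points $\xi_k^i$; the number of these does not depend on $k$. For all $k$ in some member of the ultrafilter, $F_k(B_k')$ contains a fixed neighborhood of $\Omega'$, and the $1/k$-neighborhood of $F_k(B_k)$ lies in $E'$. For large such $k$, this contradicts the choice of $(F_k,B_k)$. □

The last result holds for any number of criteria. It captures a fixed fraction of the range, rather than almost all of it.

**Theorem 5.2.** *For every $n$ and $d$ there is a $C$ such that, whenever $F$ is a polynomial map of degree at most $d$ into $\mathbb R^n$ and $F(B)$ is bounded,*
$$|F(B)|\le C\sup_\Sigma|F(\Sigma)|,$$
*where $\Sigma$ runs over the convex hulls of $n+1$ points of $B$.*

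*Proof.* Here constants depend only on $n$ and $d$. Let $\mathcal J$ be the supremum of $|\det(\mathrm DF(\xi)v_1,\dots,\mathrm DF(\xi)v_n)|$ over $\xi\in B$ and $v_i\in B-B$. Parametrize any $\Sigma$ by the standard $n$-simplex. The Jacobian of $F$ is then a polynomial of bounded degree, so its modulus at a vertex is at most a constant times its $L^1$-norm. By Bézout's theorem, that norm is at most $d^n|F(\Sigma)|$. Multilinearity gives $\mathcal J\le C\sup|F(\Sigma)|$. It remains to prove $|E|\le C\mathcal J$ for $E:=F(B)$.

We may suppose that $E$ lies on no algebraic hypersurface. Choose $y_1,\dots,y_\mu\in E$ for which the interpolation determinant in degree $\nu$ has at least half its supremum in modulus. The Lagrange polynomials then satisfy $p_i(y_j)=\delta_{ij}$ and $|p_i|\le2$ on $E$. Choose preimages $\xi^j\in B$ of the $y_j$, and put $g_i(\lambda):=p_i(F(\sum\lambda_j\xi^j))$ on the standard simplex with $\mu$ vertices.

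The maps $g$ of degree at most $d\nu$ with these vertex values and this bound form a compact set. By Lemma 5.1, each has rank at least $n$ somewhere. By compactness, each has an $n\times n$ minor of modulus at least $c$ somewhere, the derivatives being taken along edges. By the chain rule, $\mathcal J>0$, and after renumbering there is a $\xi^0\in B$ with
$$|q(F(\xi^0))|\ge c/\mathcal J,\qquad\text{where } q:=\det\mathrm D(p_1,\dots,p_n).$$

For $\xi\in B$, put $\gamma(t):=F(\xi+t(\xi^0-\xi))$. The polynomial $q\circ\gamma$ has degree at most $nd\nu$, and modulus at least $c/\mathcal J$ at $t=1$. Fix $nd\nu+nd+1$ times in $(0,1]$. By interpolation, $|q\circ\gamma|<c'/\mathcal J$ at no more than $nd\nu$ of them. At the others, $\gamma(t)$ lies in
$$S:=\{\,y\mid |p_1(y)|,\dots,|p_n(y)|\le2,\ \ |q(y)|\ge c'/\mathcal J\,\}.$$
The change of variables by $(p_1,\dots,p_n)$ and Bézout's theorem give $|S|\le C\mathcal J$. Thus $E$ is covered by boundedly many sets
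$$S_{\mathcal T}:=\{\,\gamma(0)\mid\gamma\text{ is a polynomial curve},\ \deg\gamma\le d,\ \gamma(\mathcal T)\subset S\,\},$$
where $\mathcal T$ consists of $nd+1$ of the fixed times.

We bound $|S_{\mathcal T}|$ by the argument of KATZ AND ROGERS [12]; *cf.* also [3]. Choose a curve $\gamma_y$ for each $y\in S_{\mathcal T}$, semialgebraically in $y$ and in the parameters defining $S$. By standard results [9], this choice is $C^1$ on an open subset of full measure in $S_{\mathcal T}$, and the fibers of $y\mapsto\gamma_y(t)$ have at most $C$ isolated points. The Jacobian of this map is a polynomial in $t$ of degree at most $nd$, equal to $1$ at $t=0$. Its modulus is therefore at least $c$ at some $t\in\mathcal T$. Changing variables for each $t\in\mathcal T$ gives $|S_{\mathcal T}|\le C|S|$. □

## 6. Examples.

**Example 6.1.** Let $f$ be Kupka's cubic polynomial on $\ell^2$, whose singular values fill $[0,1]$, and put $F(\xi,\xi'):=(f(\xi),f(\xi'))$. Every point of the unit square is the image of a point of rank $0$. So Theorem 1.1 cannot assert that *all* points of almost every fiber are regular.

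**Example 6.2.** For the $C^\infty$-maps of Bates [1], every point of $\mathbb R^2$ is a completely singular value. So analyticity cannot be weakened to smoothness.

The final example shows that cusps are not an artifact of our proof. It depends on an elaboration of Kupka's construction.

**Proposition 6.1.** *Let $\Gamma\subset\mathbb R^m$ be compact and nonvoid, and let $K\ge1$ be an integer. There are continuous polynomial maps $\psi:\ell^2\to[0,\infty)$ and $\Phi:\ell^2\to\mathbb R^m$, and a constant $C$, such that*
$$\Phi(\psi^{-1}\{0\})=\Gamma,\qquad\mathrm D\Phi=0\ \text{ on }\psi^{-1}\{0\},\qquad\operatorname{dist}(\Phi,\Gamma)\le C\psi^K .$$

*Proof.* We may suppose $\Gamma\subset Q_0:=[0,1)^m$. Let $\mathcal Q_l$ be the set of dyadic cubes of side $2^{-l}$ that meet $\Gamma$. Denote the center and parent of $Q$ by $x_Q$ and $\hat Q$. Index the coordinates of $\ell^2$ by $\bigcup_{l\ge1}\mathcal Q_l$. Fix $w\in(0,1)$ with $w^{5K}>\frac12$, and put $z_Q:=w^{-l}\xi_Q$ for $Q\in\mathcal Q_l$, with $z_{Q_0}:=1$.

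Let $\varphi$ be the polynomial with $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi'$ proportional to $z^{2K-1}(1-z)^{2K-1}$. Set
$$\psi_l:=\Big(\sum_{\mathcal Q_l}z_Q^2-1\Big)^2+\sum_{\mathcal Q_l}z_Q^2\big\{(1-z_Q)^2+(1-z_{\hat Q})^2\big\},\qquad\psi:=\sum_{l\ge1}w^{5l}\psi_l,$$
$$\Phi:=x_{Q_0}+\sum_{l\ge1}\sum_{\mathcal Q_l}\varphi(z_Q)(x_Q-x_{\hat Q}).$$
On bounded sets $\psi_l=O(w^{-4l})$, and always $\sum_{\mathcal Q_l}|\varphi(z_Q)|\le C(1+\psi_l)^K$. So both series converge uniformly on bounded sets. We have $\psi=0$ iff $z$ is the indicator of a nested chain of cubes, one from each level. In that case $\Phi$ is the limit point of the chain, and $\mathrm D\Phi=0$.

For general $\xi$, let $l_0\le\infty$ be the greatest index such that $\psi_l\le c_0$ for $1\leq l\le l_0$, where $c_0$ is a small constant. On these levels, rounding each $z_Q$ to $0$ or $1$ gives a nested chain, and changes level $l$ of $\Phi$ by at most $C2^{-l}\psi_l^K$. For $l>l_0$ we have $w^{-5l}\psi\ge\max(c_0,\psi_l)$, so level $l$ contributes at most $C2^{-l}(w^{-5l}\psi)^K$. The same bound, with $l=l_0+1$, holds for the distance from the last center of a finite chain to $\Gamma$. Summing over $l$ completes the proof. □

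**Example 6.3.** Let $E\subset\mathbb R^n$ be compact. Suppose that each of its points is $\gamma(0)$ for a polynomial curve $\gamma$, with degree and coefficients bounded by $K$, such that $\mathrm B_{t^K}(\gamma(t))$ misses $E$ for $0<t\le1/K$. Apply Proposition 6.1, with exponent $K+1$, to the compact set $\Gamma$ of all such curves. Let $F(\xi)$ be the point of the curve $\Phi(\xi)$ at time $\psi(\xi)$. Restrict this polynomial map to $\mathcal U:=\{\psi<\epsilon\}$, with $\epsilon$ small.

Where $\psi>0$, the value $F(\xi)$ is not in $E$. Where $\psi=0$, we have $\mathrm DF=0$, and these points are mapped onto $E$. Hence every point of $E$ is a completely singular value. There are two consequences.

(1.) By truncating Taylor series, one sees that the points outside an open set $\Omega$ that are cusp-accessible from it lie in countably many such sets $E$. So Theorem 1.1, even for polynomial maps on open subsets of $\ell^2$, implies Theorem 2.1.

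(2.) The graph of a Hölder function is such a set, with vertical rays as the curves. These graphs can have Hausdorff dimension arbitrarily close to $2$; *cf.* [2]. So "measure zero" in Theorem 1.1 cannot be replaced by any fixed dimension bound less than $2$.

## 7. Conclusion.

For two analytic criteria on a separable Banach space, the necessary condition of [8] leaves only a null set of candidate values, as it does in finite dimensions. Almost every value is locally covered from all of its preimages, and is attained by finite-dimensional restrictions. Two questions remain.

(1.) We have not proven Theorem 1.1 for $n\ge3$; there we have only Corollary 1.1 and Theorem 5.2. By Example 6.3, the full statement would contain Theorem 2.1 for $\mathbb R^n$, which is a problem of Nikodym type for polynomial curves in space.

(2.) The proof of Theorem 5.1 gives no explicit bound for $k$ in terms of $d$ and $\epsilon$. Such a bound would be needed for computation.

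## Appendix A. Entropy.

We write $H$ for the entropy of a discrete random variable, $h$ for differential entropy, and $I$ for mutual information; *cf.* [7]. In Section 3, the discrete variables take finitely many values and the densities are bounded, with bounded support. We use freely the chain rule, and the fact that conditioning does not increase entropy. A variable with at most $N$ values has $H\le\log N$. A vector with density at most $\varrho$ has $h\ge-\log\varrho$.

If $S$ takes its values in $\Sigma$ and the weight $w$ is positive almost everywhere, Jensen's inequality gives
$$h(S)\le\log\int_\Sigma w+\mathbb E\log\frac1{w(S)}.\tag{A.1}$$
This may also be applied conditionally. For $w=1$ it reads $h(S)\le\log|\Sigma|$.

For discrete $Y$,
$$h(S\mid\omega)-h(S\mid\omega,Y)=I(S;Y\mid\omega)\le H(Y\mid\omega).\tag{A.2}$$

Finally, $H(Y)=H(Y\mid b)+I(Y;b)$ and $I(Y;b)\le I(b';b)+H(Y\mid b')$, so
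$$H(Y)\le H(Y\mid b)+H(Y\mid b')+I(b;b'),\tag{A.3}$$
where $I(b;b')=h(b)+h(b')-h(b,b')$.

## References

1. Bates, S.M., On smooth rank-1 mappings of Banach spaces onto the plane, *J. Differential Geom.* **37** (1993), 729–733.
2. Besicovitch, A.S., and H.D. Ursell, Sets of fractional dimensions (V), *J. London Math. Soc.* **12** (1937), 18–25.
3. Binyamini, G., and Y. Salant, Establishing the polynomial Wolff axioms for δ-separated δ-tubes with #o-minimality, arXiv:2609.24135.
4. Chang, A., M. Chen, S. Guo, M. Shen, T. Yang, and J. Zahl, On planar Nikodym-type sets, arXiv:2609.39217.
5. Christ, M., Convolution, curvature, and combinatorics: a case study, *Internat. Math. Res. Notices* (1998), 1033–1048.
6. Córdoba, A., The Kakeya maximal function and the spherical summation multipliers, *Amer. J. Math.* **99** (1977), 1–22.
7. Cover, T.M., and J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, 2006.
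8. Dallas, A.G., *Toward the direct analytical determination of the Pareto optima of a differentiable mapping, I: Domains in finite-dimensional spaces*, Technical Report 2000-8, Department of Mathematical Sciences, University of Delaware.
9. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.
10. Guth, L., A short proof of the multilinear Kakeya inequality, *Math. Proc. Cambridge Philos. Soc.* **158** (2015), 147–153.
11. Hochman, M., and P. Shmerkin, Local entropy averages and projections of fractal measures, *Ann. of Math.* **175** (2012), 1001–1059.
12. Katz, N.H., and K.M. Rogers, On the polynomial Wolff axioms, *Geom. Funct. Anal.* **28** (2018), 1706–1716.
13. Kosov, E., and A. Zhukova, Nondegeneracy and regularity of polynomial pushforwards, arXiv:2608.01516.
14. Kupka, I., Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.* **16** (1965), 954–957.
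15. Lerario, A., L. Rizzi, and D. Tiberio, Sard properties for polynomial maps in infinite dimension, arXiv:2407.02296.
16. Nikodym, O., Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fund. Math.* **10** (1927), 116–168.
17. Pawłucki, W., and W. Pleśniak, Markov's inequality and $C^\infty$ functions on sets with polynomial cusps, *Math. Ann.* **275** (1986), 467–480.
18. Wolff, T., A Kakeya-type problem for circles, *Amer. J. Math.* **119** (1997), 985–1026.
19. Yomdin, Y., and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer-Verlag, Berlin, 2004.
20. Zahl, J., On maximal functions associated to families of curves in the plane, arXiv:2307.05894.
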